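\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times}

\def \bX {\mathbf{X}}
\def \cind {\,\bot\hspace{-.50em}\bot\,}
\def \P {\mathbb{P}}
\def \E {\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{rk}{Remark}

\title{Every Gaussian Distribution on a Sparse Random Graph\\ is Almost Faithful}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariance graph of a Gaussian vector records its nonzero covariances, and separations in this graph imply conditional independences. The distribution is faithful if it has no other conditional independences. Malouche and Rajaratnam proved that this is always the case when the graph is a forest. On any other graph the parameters can be tuned so that paths cancel, and faithfulness is usually justified by assuming that the parameters are generic. We show that on typical sparse graphs no choice of parameters produces more than a vanishing proportion of such cancellations. With high probability, a random regular graph or an Erd\H{o}s--R\'enyi graph of fixed average degree has the following property: for \emph{every} Gaussian distribution with that covariance graph, separation correctly decides all but an $o(1)$ fraction of the statements $X_u\cind X_v\mid \bX_C$. Nothing is assumed about the signs or sizes of the covariances, or about the condition number. The same holds for concentration graphs. For regular graphs we give deterministic sufficient conditions and a rate. The proof combines the theorem on trees with site percolation and a sum-product estimate for conditional variances.
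\end{abstract}

\section{Introduction}

Graphical models describe the conditional independences of a random vector $\bX=(X_v,\,v\in V)'$ by separations in a graph (see \cite{Lauritzen1996}). Let $\bX$ be Gaussian with positive definite covariance matrix $\Sigma=(\sigma_{uv})$. Its \textit{covariance graph} $G=(V,E)$ joins distinct vertices $u$ and $v$ exactly when $\sigma_{uv}\neq0$ (see \cite{Cox1993} and \cite{Kauermann1996}). Its \textit{concentration graph} is defined in the same way from $\Sigma^{-1}$.

For Gaussian vectors all conditional independences are determined by the statements $X_u\cind X_v\mid\bX_C$ with $C\subseteq V\setminus\{u,v\}$. We say that $C$ \textit{joins} $u$ and $v$ if $G$ has a path from $u$ to $v$ whose inner vertices all lie in $C$. The covariance global Markov property states that
\begin{equation}\label{markov}
C\mbox{ does not join }u\mbox{ and }v\;\Rightarrow\;X_u\cind X_v\mid\bX_C .
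\end{equation}
We call the triplet $(u,v,C)$ \textit{unfaithful} if $C$ joins $u$ and $v$ and nevertheless $X_u\cind X_v\mid \bX_C$. The distribution is \textit{faithful} if it has no unfaithful triplet.

Two kinds of guarantee of faithfulness are known. The first kind restricts the parameters. Unfaithful distributions form a set of Lebesgue measure zero: see \cite{Spirtes1993} for directed graphs, \cite{Pena2013} for covariance graphs, and \cite{Lnenicka2007} and \cite{Amini2019} for concentration graphs. Totally positive Gaussian distributions are faithful to their concentration graphs \citep{Fallat2017}. Such results say nothing about parameters that have been tuned, and \cite{Uhler2013} showed, for directed graphs, that a large part of the parameter space can lie close to the unfaithful set.

The second kind restricts the graph and holds for all parameters. \cite{Becker2005} proved that Gaussian concentration trees are faithful. \cite{Malouche2009} proved this for covariance trees and asked about other classes of graphs. The two results are dual to each other \citep{Malouche2013}. \cite{Pena2013} extended the latter by showing that a triplet is never unfaithful when the joining path is unique. Exact faithfulness cannot be pushed further, since every graph with a cycle carries an unfaithful distribution (see the remark in Section 3).

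This leaves the question of how much of the independence structure the graph can miss in the worst case. Fix $p\in(0,1)$, and call a random subset \textit{$p$-random} if it contains each element independently with probability $p$. For a $p$-random $C\subseteq V\setminus\{u,v\}$ and $n=|V|$, put
\begin{equation}\label{phi}
\varphi_p(\Sigma;u,v)=\P\big((u,v,C)\mbox{ is unfaithful}\big),\qquad
\Phi_p(G)=\max_{\Sigma}\binom n2^{-1}\sum_{\{u,v\}}\varphi_p(\Sigma;u,v).
\end{equation}
The maximum is over all positive definite $\Sigma$ with covariance graph $G$. Thus $\Phi_{1/2}(G)$ is the largest possible proportion of unfaithful triplets, and $\Phi_p(G)=0$ exactly when $G$ is a forest.

In this paper we prove that
$$\Phi_p(G)\longrightarrow 0\quad\mbox{in probability}$$
for random $d$-regular graphs and for Erd\H{o}s--R\'enyi graphs $G(n,d/n)$, for every fixed $d$ and $p$. The matrix $\Sigma$ is chosen after the graph and is arbitrary. The substantial case is the one in which $C$ percolates. A positive proportion of all triplets are then joined, typically by many paths, so the unique path criterion does not apply. \cite{Anandkumar2011} also use locally tree-like structure to control conditional covariances, but they assume walk-summability and treat small conditioning sets. We are not aware of an earlier nontrivial bound on (\ref{phi}) in the percolating regime that holds for all parameters.

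The conditional covariance of $X_u$ and $X_v$ is not monotone in $C$, and as a polynomial in the indicators of $C$ it has unbounded degree. The usual bounds of Sperner and Littlewood--Offord type therefore do not apply. We proceed in three steps. First, the regression of $X_u$ on $\bX_C$ usually involves either few variables or a positive proportion of them. In the second case it reaches most balls of moderate radius. Second, the probability of a cancellation barely changes if we prescribe $C$ inside one suitable ball. Third, by varying $C$ inside that ball we can give a single conditional variance a very large number of values, at most one of which allows a cancellation.

The paper is organized as follows. Section 2 contains the graph theory that we need. Section 3 collects facts on Gaussian covariance graph models. Section 4 states and proves the main results, and Section 5 concludes.

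\section{Graph theory preliminaries}

Throughout, $p\in(0,1)$ is fixed, $q=1-p$ and $\rho=\min(p,q)$. The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on $p$, $d$ and the constants $\alpha,\delta,\kappa$ below, and never on $\Sigma$. We write w.h.p.\ for ``with probability tending to one as $n\to\infty$''.

The subgraph induced by $U\subseteq V$ is $G_U$, and $U$ is \textit{connected} if $G_U$ is. The set of vertices within distance $r$ of $u$ is $B_r(u)$. The vertex $u$ is \textit{$r$-acyclic} if $B_r(u)$ induces a tree. A \textit{unique neighbour} of $U$ is a vertex outside $U$ with exactly one neighbour in $U$.

\begin{definition}
Every rooted tree has \textit{order} at least $0$. It has order at least $h+1$ if some vertex has two children whose subtrees both have order at least $h$.
\end{definition}

This is the Horton--Strahler order. A complete binary tree of depth $h$ has order $h$, and a tree of order $h$ has depth at least $h$.

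\begin{definition}
Let $L\geq2$. A ball $B=B_L(o)$, with \textit{interior} $I=B_{L-1}(o)$, is an \textit{$(N,\Delta,h)$-probe} if
\begin{itemize}
\item[i.] $G_B$ is a tree with at most $N$ vertices;
\item[ii.] every vertex of $I$ has degree at most $\Delta$;
\item[iii.] at least three components of $G_{I\setminus\{o\}}$, each rooted at a neighbour of $o$, have order at least $h$.
\end{itemize}
The vertices of $B\setminus I$ are its \textit{boundary vertices}. Two of them are \textit{siblings} if they have the same neighbour in $I$.
\end{definition}

Note that all neighbours of an interior vertex lie in $B$.

\begin{definition}
Let $u\notin C$. A \textit{trap} at $u$ is a connected set $D$ with $u\in D\subseteq C\cup\{u\}$ that has no unique neighbour in $C$. For a $p$-random $C\subseteq V\setminus\{u\}$, we denote by $\tau(u;R,\delta)$ the probability that there is a trap at $u$ with $R<|D|\leq\delta n$.
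\end{definition}

For a $d$-regular graph with $d\geq 3$, and constants $\alpha,\delta,\kappa>0$, we consider two expansion properties.
\begin{itemize}
\item[(E1)] Every set $S$ with $|S|\leq n/2$ has at least $\alpha|S|$ neighbours outside $S$.
\item[(E2)] Every connected set of $s\leq\delta n$ vertices has at least $\kappa s-2$ unique neighbours.
\end{itemize}
Put $p_c=1/(d-1)$ and $\gamma=p_c(1-p_c)^{d-2}$. The function $x(1-x)^{d-2}$ has its only maximum on $[0,1]$ at $p_c$. Hence, if $p\neq p_c$, then $pq^\kappa<\gamma$ for all $\kappa$ close enough to $d-2$.

The first lemma shows that traps of intermediate size are rare.

\begin{lemma}\label{traps}
\begin{itemize}
\item[i.] If $G$ is $d$-regular and satisfies (E2) with $pq^\kappa<\gamma$, then $\tau(u;R,\delta)\leq Ke^{-cR}$ for all $u$ and $R$.
\item[ii.] If $G=G(n,d/n)$ and $pd>1$, there is $\delta=\delta(p,d)>0$ such that $\E\,\tau(u;R,\delta)\leq Ke^{-cR}$ for all $u$ and $R$.
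\end{itemize}
\end{lemma}

\begin{proof}
(i) Consider the subtrees with $s$ vertices of the infinite $d$-regular tree that contain a given root. Each has $(d-2)s+2$ outside neighbours. If the root is kept and the other vertices are kept independently with probability $p_c$, each such subtree is the component of the root with probability $p_c^{s-1}(1-p_c)^{(d-2)s+2}$. So there are at most $K\gamma^{-s}$ of them. Lifting spanning trees to the universal cover shows that $G$ has at most $K\gamma^{-s}$ connected sets of size $s$ containing $u$. For $s\leq\delta n$, each is a trap with probability at most $p^{s-1}q^{\kappa s-2}$. Now sum over $s>R$.

(ii) Let $\lambda=pd$, and let $D\ni u$ have $s\leq\delta n$ vertices. The vertices outside $D$ are unique neighbours lying in $C$ independently of each other, of $G_D$ and of $C\cap D$. Each is one with probability $ps(d/n)(1-d/n)^{s-1}\geq(\lambda s/n)(1-d\delta)$. By Cayley's formula, the expected number of traps of size $s$ is at most
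$$\binom{n-1}{s-1}s^{s-2}\Big(\frac\lambda n\Big)^{s-1}e^{-\lambda s(1-\delta)(1-d\delta)}
\leq\frac1\lambda\Big(\lambda e^{1-\lambda(1-\delta)(1-d\delta)}\Big)^s .$$
Since $\lambda e^{1-\lambda}<1$, the base is less than $1$ for small $\delta$. Again sum over $s>R$.
\end{proof}

The second lemma shows that large sets meet most balls.

\begin{lemma}\label{cover}
Fix $\delta>0$.
\begin{itemize}
\item[i.] If $G$ satisfies (E1) and $|D|>\delta n$, then for every $L$ at most $Ke^{-cL}n$ vertices are at distance more than $L$ from $D$.
\item[ii.] Let $G=G(n,d/n)$ with $d>1$, and let $H$ be its largest component. W.h.p., for every connected $D$ with $|D|>\delta n$ and every $L$, at most $Ke^{-cL}n$ vertices of $H$ are at distance more than $L$ from $D$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $F_j$ be the set of vertices at distance more than $j$ from $D$. By (E1), $|V\setminus F_j|$ grows by a factor $1+\alpha$ at each step until it exceeds $n/2$, which takes a bounded number of steps. From then on $(1+\alpha)|F_{j+1}|\leq|F_j|$, because all neighbours of $F_{j+1}$ lie in $F_j$.

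(ii) W.h.p.\ $|E|\leq dn$ and $H$ is the only component with more than $\delta n$ vertices, so $D\subseteq H$. We use Theorem 4.2 of \cite{BKW2014}, which applies after conditioning on $|E|$. It gives $\alpha=\alpha(d)>0$ such that w.h.p.\ $H$ has a connected subgraph $H_0$ with the following properties, where ${\rm vol}$ is the sum of the degrees in $H_0$.
\begin{itemize}
\item At least $\alpha\,{\rm vol}(S)$ edges of $H_0$ leave each $S\subseteq H_0$ with ${\rm vol}(S)\leq{\rm vol}(H_0)/2$.
\item For each $\ell$, at most $|E|e^{-\alpha\ell}$ components of $H-H_0$ have $\ell$ or more vertices.
\item Each vertex of $H_0$ is adjacent to at most $1/\alpha$ of these components.
\end{itemize}
The components with more than $\ell$ vertices thus contain at most $Ke^{-\alpha\ell/2}n$ vertices in total. Assign each of the other components to an adjacent vertex of $H_0$. Each vertex of $H_0$ then accounts for at most $1+\ell/\alpha$ vertices, itself included, all within distance $\ell$ of it.

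Taking for $\ell$ a large constant, we find that at least $cn$ vertices of $H_0$ lie within bounded distance of $D$. The argument of (i), with volume in place of cardinality, now shows that at most $Ke^{-cj}n$ vertices of $H_0$ are at distance more than $j$ from $D$. Finally take $j=\ell=\lfloor L/2\rfloor$. The number of vertices of $H$ at distance more than $L$ from $D$ is at most $(1+\ell/\alpha)Ke^{-cj}n+Ke^{-\alpha\ell/2}n$, which has the required form.
\end{proof}

In a $d$-regular graph every $L$-acyclic vertex is the centre of a $(d^{L+1},d,L-2)$-probe. The third lemma supplies probes in $G(n,d/n)$.

\begin{lemma}\label{probes}
Let $d>1$. There are $\theta_0>0$ and an integer $a\geq1$ with the following property. For every $\beta>0$ and every sufficiently large fixed $L$, w.h.p.\ at least $\theta_0n$ vertices of the largest component of $G(n,d/n)$ are centres of $\big((2d)^L,\beta L,\lfloor (L-2)/a\rfloor\big)$-probes of radius $L$.
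\end{lemma}

\begin{proof}
For fixed $L$, the empirical distribution of the balls of radius $L$ converges in probability to the law of the first $L$ generations of a Poisson$(d)$ branching tree. Let $\zeta>0$ be its survival probability and $Y_a$ the size of generation $a$. Since $Y_a\to\infty$ on survival, we can fix $a$ such that $\P({\rm Bin}(Y_a,\zeta/2)\geq2)\geq\zeta/2$.

If two vertices of generation $a$ have subtrees of order at least $h$, their last common ancestor shows that the whole tree has order at least $h+1$. By induction, the first $ah$ generations have order at least $h$ with probability at least $\zeta/2$. So condition (iii) for a probe holds with probability at least $4\theta_0:=\P({\rm Poi}(d)\geq3)(\zeta/2)^3$.

The expected size of the ball is at most $(L+1)d^L$. The expected number of interior vertices of degree more than $\beta L$ is at most $Ld^L\,\P({\rm Poi}(d)>\beta L-1)$. Hence conditions (i) and (ii) fail with probability tending to $0$ as $L\to\infty$.

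Finally, the component of the centre of a probe has at least $h=\lfloor(L-2)/a\rfloor$ vertices. The largest component has $(\zeta+o(1))n$ vertices w.h.p. So the proportion of vertices in other components of size at least $h$ converges to the probability that the branching tree is finite and of size at least $h$. This also tends to $0$ as $L\to\infty$.
\end{proof}

\section{Gaussian covariance graph models}

From now on $\Sigma$ is positive definite with covariance graph $G$, and the mean is zero. For $a,b\notin C$ write
$$\sigma_{ab\mid C}=\sigma_{ab}-\Sigma_{aC}\Sigma_{CC}^{-1}\Sigma_{Cb}.$$
These numbers form the covariance matrix of $\bX_{V\setminus C}$ given $\bX_C$, which is positive definite. We have $X_u\cind X_v\mid\bX_C$ if and only if $\sigma_{uv\mid C}=0$. Conditioning can be done in stages, and in particular
\begin{equation}\label{onestep}
\sigma_{uv\mid C\cup\{t\}}=\sigma_{uv\mid C}-\frac{\sigma_{ut\mid C}\,\sigma_{tv\mid C}}{\sigma_{tt\mid C}}.
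\end{equation}
It is also immediate that
\begin{equation}\label{rows}
\sigma_{ab\mid C}=\sigma_{ab}\quad\mbox{if }a\mbox{ has no neighbour in }C.
\end{equation}
We use the theorem on covariance trees in the following form.

\begin{theorem}[\citealp{Malouche2009}]\label{tree}
If $G_{C\cup\{u,v\}}$ is a forest, then $\sigma_{uv\mid C}\neq0$ if and only if $C$ joins $u$ and $v$.
\end{theorem}

\begin{rk}
Suppose that $G$ has a cycle. Let $uv$ be an edge of a shortest cycle and let $C$ consist of the other vertices of this cycle. Take unit variances, and small nonzero covariances on all edges other than $uv$. Then set $\sigma_{uv}=\Sigma_{uC}\Sigma_{CC}^{-1}\Sigma_{Cv}$. This number is small, and it is nonzero by Theorem \ref{tree} applied without the edge $uv$. The triplet $(u,v,C)$ is unfaithful, so $\Phi_p(G)>0$.
\end{rk}

For $u\notin C$, let $\Gamma_u$ be the component of $u$ in $G_{C\cup\{u\}}$. Let $D_u$ consist of $u$ and the support of the regression vector $\Sigma_{CC}^{-1}\Sigma_{Cu}$. Both sets depend on $C$. Part (i) of the next lemma is the unique neighbour argument familiar from expander codes \citep{Sipser1996}.

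\begin{lemma}\label{support}
\begin{itemize}
\item[i.] $D_u$ is a trap at $u$.
\item[ii.] If $O\subseteq C$ and $\sigma_{ub\mid O}=0$ for all $b\in C\setminus O$, then $D_u\subseteq O\cup\{u\}$.
\item[iii.] Let $u$ be $R$-acyclic. If $|\Gamma_u|\leq R$, then no triplet $(u,v,C)$ is unfaithful. If $|\Gamma_u|>R$, then $|D_u|>R$.
\end{itemize}
\end{lemma}

\begin{proof}
The residual of the regression of $X_u$ on $\bX_C$ is $\sum_{w\in D_u}y_wX_w$, with $y_u=1$ and all $y_w\neq0$. It is characterized by being uncorrelated with $\bX_C$, that is,
\begin{equation}\label{normal}
\sum_{w\in D_u}\sigma_{bw}y_w=0\qquad(b\in C).
\end{equation}
Its covariance with $X_v$ is $\sigma_{uv\mid C}$.

(i) For a unique neighbour $b\in C$ of $D_u$, the sum (\ref{normal}) would have exactly one nonzero term. For a component $D'$ of $G_{D_u}$ not containing $u$, (\ref{normal}) would give $\Sigma_{D'D'}y_{D'}=0$, contrary to positive definiteness.

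(ii) The residual of $X_u$ on $\bX_O$ is uncorrelated with $\bX_C$, so it is also the residual on $\bX_C$.

(iii) By (i), $D_u\subseteq\Gamma_u$. Hence $\sigma_{uv\mid C}=\sigma_{uv\mid\Gamma_u\setminus\{u\}}$. If $|\Gamma_u|\leq R$ and $C$ joins $u$ and $v$, then $\Gamma_u\cup\{v\}$ is a connected subset of $B_R(u)$. It induces a tree, and Theorem \ref{tree} gives $\sigma_{uv\mid C}\neq0$.

If $|\Gamma_u|>R\geq|D_u|$, then some vertex of $\Gamma_u\setminus D_u$ has a neighbour in $D_u$. By (i) it has two. This gives a cycle in $B_R(u)$, a contradiction.
\end{proof}

\section{Almost faithful Gaussian covariance graphs}

We now state the main result. Its proof follows a deterministic version, two examples and a series of lemmas.

\begin{theorem}\label{main}
Fix $p\in(0,1)$.
\begin{itemize}
\item[i.] Let $d\geq3$ and let $G$ be a uniformly random $d$-regular graph on $n$ vertices. There are $K,c>0$, depending only on $d$ and $p$, such that w.h.p.\ $G$ has a set $V_0$ of at most $\sqrt n$ vertices for which
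$$\varphi_p(\Sigma;u,v)\leq K(\log n)^{-c}$$
for every positive definite $\Sigma$ with covariance graph $G$ and all distinct $u,v\notin V_0$.
\item[ii.] Let $d>0$, $\varepsilon>0$ and $G=G(n,d/n)$. W.h.p.\ $G$ has a set $V_0$ of at most $\varepsilon n$ vertices for which $\varphi_p(\Sigma;u,v)\leq\varepsilon$ for every positive definite $\Sigma$ with covariance graph $G$ and all distinct $u,v\notin V_0$.
\end{itemize}
In both cases $\Phi_p(G)\to0$ in probability.
\end{theorem}

Part (i) is a consequence of the following statement, in which the graph is not random.

\begin{theorem}\label{determ}
Fix $d\geq3$, $p\in(0,1)$ and $\alpha,\delta,\kappa>0$, with either $p\leq p_c$ or $pq^\kappa<\gamma$. Let $R=\lceil\sqrt{\log n}\,\rceil$. Let $G$ be a $d$-regular graph on $n$ vertices that satisfies (E1) and (E2), and in which at least half of the vertices are $R$-acyclic. Then $\varphi_p(\Sigma;u,v)\leq K(\log n)^{-c}$ for every positive definite $\Sigma$ with covariance graph $G$ and all distinct $R$-acyclic $u,v$.
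\end{theorem}

The following examples show that neither expansion nor large girth is enough by itself to make $\Phi_p$ small.

\begin{example}
Take a random $d$-regular graph and $p>p_c$. At each vertex $b$ attach a triangle $\{b,a,u\}$ with two new vertices. The result is an expander of bounded degree. Choose unit variances and small covariances with $\sigma_{ub}=\sigma_{ua}\sigma_{ab}$ in each triangle. Then $X_u-\sigma_{ua}X_a$ is uncorrelated with every $X_w$, $w\neq u$. So $\sigma_{uv\mid C}=0$ whenever $a\in C$. Since $C$ has a giant component, $\Phi_p$ stays bounded away from $0$.
\end{example}

\begin{example}
Join two vertices $s$ and $s'$ by $2\lfloor p^{-g}\rfloor$ paths, each with $g$ inner vertices of its own. Attach so many leaves to $s$ and $s'$ that at least a third of all pairs consist of a leaf $u$ of $s$ and a leaf $v$ of $s'$. The girth is $2g+2$. Take unit variances and the same small covariance on every edge, and then change the sign of the first edge in half of the paths. Suppose that $C$ contains $s$, $s'$ and exactly one entire path of each sign. The contributions of these two paths cancel, so $(u,v,C)$ is unfaithful. The probability of this event tends to $p^2e^{-2}$ as $g\to\infty$.
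\end{example}

\subsection{Conditional variances on a tree}

We first show that the conditional variance of the root of a covariance tree takes very many values, whatever the parameters. This rests on a special case of the convexity theorem of \cite{Elekes2000}. We include a short proof, which counts consecutive gaps as in \cite{Ruzsa2021}.

\begin{lemma}\label{sumproduct}
Let $S_1,S_2,S_3$ be sets of $m$ real numbers each. Let $\psi$ be increasing and strictly convex on an interval containing $S_1$. Then
$$M:=\max\big(|S_1+S_2|,\;|\psi(S_1)+S_3|\big)\geq m^{5/4}/4.$$
\end{lemma}

\begin{proof}
We may assume that $m\geq2$. Let $S_1=\{x_1<\dots<x_m\}$. To $i<m$, $y\in S_2$ and $z\in S_3$ associate the intervals
$$J=(x_i+y,\,x_{i+1}+y],\qquad J'=(\psi(x_i)+z,\,\psi(x_{i+1})+z].$$
By strict convexity the ratio of their lengths determines $i$, so $(J,J')$ determines $(i,y,z)$.

Call $J$ short if it contains at most $4M/(m-1)$ points of $S_1+S_2$, and define shortness of $J'$ in the same way with $\psi(S_1)+S_3$. For fixed $y$ the $m-1$ intervals $J$ are disjoint, so at most a quarter of them are not short. The same holds for $J'$. Hence both intervals are short for at least $m^2(m-1)/2$ triples.

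A short interval is determined by its left endpoint and the number of points that it contains. So there are at most $4M^2/(m-1)$ of each kind. Therefore $M^4\geq m^2(m-1)^3/32\geq m^5/256$.
\end{proof}

For $t\notin T$ let $\nu_t(T)=\Sigma_{tT}\Sigma_{TT}^{-1}\Sigma_{Tt}=\sigma_{tt}-\sigma_{tt\mid T}$ be the variance of $X_t$ explained by $\bX_T$. Suppose that $G_W$ is a tree with root $t$ and order at least $h$, and count the distinct values of $\nu_t(T)$ for $T\subseteq W\setminus\{t\}$. Let $m_h$ be the minimum of this count over all such trees and all $\Sigma$.

\begin{lemma}\label{many}
There is an absolute constant $c>0$ such that $\log m_h\geq c\,(5/4)^{h/2}$ for all $h\geq1$.
\end{lemma}

\begin{proof}
For $w\in W$ let $A_w$ be the set of values of $\nu_w(T)$, where $T$ ranges over the sets of strict descendants of $w$. The subtrees of different children $b$ of $w$ are uncorrelated, and in the subtree of $b$ only $X_b$ is correlated with $X_w$. Hence, as a sum of sets,
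\begin{equation}\label{recursion}
A_w=\sum_{b\ {\rm child\ of}\ w}\big(\{0\}\cup\psi_b(A_b)\big),\qquad\psi_b(x)=\frac{\sigma_{wb}^2}{\sigma_{bb}-x}.
\end{equation}
Positive definiteness gives $\max A_b<\sigma_{bb}$. On $[0,\max A_b]$ the function $\psi_b$ is therefore positive, strictly increasing and strictly convex, and its values lie in $[0,\max A_w]$. In particular $|A_w|\geq|A_b|+1$, and so $m_h\geq h+1$.

Suppose now that the tree has order at least $h+2$. Some vertex $w_0$ has two children $b,b'$ whose subtrees have order at least $h+1$. In the subtree of $b$, some vertex $w$ has two children $b_1,b_2$ whose subtrees have order at least $h$. Choose sets
$$S_1\subseteq\psi_{b_1}(A_{b_1}),\qquad S_2\subseteq\psi_{b_2}(A_{b_2}),\qquad S_3\subseteq\psi_{b'}(A_{b'})$$
with $m_h$ elements each. Let $\psi=\psi_b\circ\dots\circ\psi_w$ be the composition along the path from $w$ up to $b$. It is strictly increasing and strictly convex on $[0,\max A_w]$.

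By (\ref{recursion}), $A_w$ contains $S_1$ and $S_1+S_2$. So $A_{w_0}$ contains both $\psi(S_1+S_2)$ and $\psi(S_1)+S_3$. Since $|A_t|\geq|A_{w_0}|$, Lemma \ref{sumproduct} gives $m_{h+2}\geq m_h^{5/4}/4$. Equivalently,
$$m_{h+2}/256\geq(m_h/256)^{5/4}.$$
The claim follows because $m_h/256\geq2$ for $h\geq511$, and $m_h\geq 2$ for $h\geq1$.
\end{proof}

What matters below is that $m_h$ grows faster than every exponential in $h$. It will therefore exceed any power of the size of a probe.

\subsection{A bound on the probability of cancellation}

The next proposition is the core of the proof. It holds for every graph.

\begin{proposition}\label{key}
Let $C$ be a $p$-random subset of $V\setminus\{u,v\}$. Let $B_1,\dots,B_k$ be pairwise disjoint $(N,\Delta,h)$-probes that contain neither $u$ nor $v$. Let $\mathcal A$ be an event determined by $C\setminus(B_1\cup\dots\cup B_k)$, and suppose that for every $i$
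\begin{equation}\label{miss}
\P(\mathcal A,\;D_u\cap B_i=\emptyset)+\P(\mathcal A,\;D_v\cap B_i=\emptyset)\leq\theta .
\end{equation}
Then
$$\P(\mathcal A,\;\sigma_{uv\mid C}=0)\leq q^{-\Delta}\theta+\frac{3N^2}{m_h}+\frac{4N^2}{\sqrt{k\rho^N}} .$$
\end{proposition}

\begin{proof}
Let $\mathcal Z=\mathcal A\cap\{\sigma_{uv\mid C}=0\}$, $z=\P(\mathcal Z)$ and $\eta=(4k\rho^N)^{-1/2}$.

\medskip\noindent\textbf{Step 1: choice of a probe.}
The variables $g_i=\P(\mathcal Z\mid C\cap B_i)-z$ are the projections of $1_{\mathcal Z}-z$ onto mutually orthogonal subspaces. By Bessel's inequality, $\sum_i\E g_i^2\leq1/4$. Fix $i$ with $\E g_i^2\leq1/(4k)$. Write $B=B_i$, with centre $o$ and interior $I$, and put $O=C\setminus B$. For $\pi\subseteq B$ let
$$\mathcal Z_\pi=\mathcal A\cap\{\sigma_{uv\mid O\cup\pi}=0\}.$$
This event is determined by $O$, and $\P(\mathcal Z_\pi)=\P(\mathcal Z\mid C\cap B=\pi)$. Each value of $C\cap B$ has probability at least $\rho^N$. Hence
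\begin{equation}\label{flat}
|\P(\mathcal Z_\pi)-z|\leq\eta\qquad\mbox{for every }\pi\subseteq B.
\end{equation}

\medskip\noindent\textbf{Step 2: varying one conditional variance.}
Let $\pi\subseteq B$ and $t\in B\setminus\pi$. Call $(\pi,t)$ \textit{tunable} if there is a set $W\ni t$ such that $G_W$, rooted at $t$, is a tree of order at least $h$, and $W\setminus\{t\}$ lies in $I\setminus\pi$ and has no neighbour in $\pi$. Define
$$\mathcal F(\pi,t)=\mathcal Z_\pi\cap\{\sigma_{ut\mid O\cup\pi}\,\sigma_{tv\mid O\cup\pi}\neq0\}.$$
We claim that for every tunable pair
\begin{equation}\label{tunable}
\P(\mathcal F(\pi,t))\leq2\eta+1/m_h .
\end{equation}

A set $T\subseteq W\setminus\{t\}$ has no neighbour in $O\cup\pi\cup\{u,v\}$. Condition first on $O\cup\pi$ and then on $T$. By (\ref{rows}), the second stage lowers the variance of $X_t$ by $\nu_t(T)$ and changes no other entry of the covariance matrix of $(X_u,X_v,X_t)$. So (\ref{onestep}) gives
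\begin{equation}\label{moebius}
\sigma_{uv\mid O\cup\pi\cup T\cup\{t\}}=\sigma_{uv\mid O\cup\pi}-\frac{\sigma_{ut\mid O\cup\pi}\,\sigma_{tv\mid O\cup\pi}}{\sigma_{tt\mid O\cup\pi}-\nu_t(T)} .
\end{equation}
The number $\nu_t(T)$ does not depend on $O$. Choose $T_1,\dots,T_{m_h}$ with distinct values of $\nu_t$, and put $\pi_j=\pi\cup T_j\cup\{t\}$.

Let $\mathcal J=\mathcal Z_\pi\setminus\mathcal F(\pi,t)$. This is the part of $\mathcal A$ on which both terms on the right of (\ref{moebius}) vanish. By (\ref{moebius}), every $\mathcal Z_{\pi_j}$ contains $\mathcal J$, and any two of them intersect exactly in $\mathcal J$. So $\P(\mathcal Z_{\pi_j}\setminus\mathcal J)\leq1/m_h$ for some $j$. By (\ref{flat}), $\P(\mathcal J)\geq z-\eta-1/m_h$ and $\P(\mathcal Z_\pi)\leq z+\eta$. This proves (\ref{tunable}).

\medskip\noindent\textbf{Step 3: a list of tunable pairs.}
Consider the following pairs, where $b$ and $b'$ are distinct boundary vertices that are not siblings:
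\begin{itemize}
\item[(a)] $(\emptyset,t)$, for any boundary vertex $t$;
\item[(b)] $(\{b'\},b)$;
\item[(c)] $(Q\setminus\{t\},t)$, where $Q$ is the path from $b$ to $b'$ in $G_B$ and $t$ is its vertex closest to $o$.
\end{itemize}
There are at most $3N^2$ of them, and all are tunable. Indeed, at most two boundary vertices are involved in each case. So some component of $G_{I\setminus\{o\}}$ of order at least $h$ contains the neighbour of neither. Let $W$ consist of this component and the path from the second member of the pair to $o$. In case (b), the only neighbour of $b'$ in $B$ is not on this path, because $b$ and $b'$ are not siblings. In case (c), the only vertex of $W$ adjacent to $Q\setminus\{t\}$ is $t$, because $G_B$ is a tree.

Let $\mathcal F$ be the union of the events $\mathcal F(\pi,t)$ over this list. Then $\P(\mathcal F)\leq3N^2(2\eta+1/m_h)$.

\medskip\noindent\textbf{Step 4: reduction to a covariance tree.}
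Let $\Lambda_u=\{b\in B:\sigma_{ub\mid O}\neq0\}$, and define $\Lambda_v$ in the same way. By (\ref{rows}), both sets consist of boundary vertices. We claim that
\begin{equation}\label{inclusion}
\mathcal Z_\emptyset\cap\{|\Lambda_u|\geq\Delta,\ |\Lambda_v|\geq\Delta\}\subseteq\mathcal F .
\end{equation}
Suppose that the event on the left occurs, so that $\sigma_{uv\mid O}=0$. Pick $b'\in\Lambda_v$. Together with its siblings it makes up at most $\Delta-1$ vertices, so we can pick $b\in\Lambda_u$ different from all of them. If $\sigma_{vb\mid O}\neq0$, then $\mathcal F(\emptyset,b)$ occurs. If $\sigma_{ub'\mid O}\neq0$, then $\mathcal F(\emptyset,b')$ occurs. Assume therefore that $\sigma_{vb\mid O}=\sigma_{ub'\mid O}=0$. Two cases remain.

\begin{itemize}
\item \textbf{Case 1:} $\sigma_{bb'\mid O}\neq0$. By (\ref{onestep}),
$$\sigma_{uv\mid O\cup\{b'\}}=0,\qquad\sigma_{ub\mid O\cup\{b'\}}=\sigma_{ub\mid O}\neq0,\qquad
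\sigma_{bv\mid O\cup\{b'\}}=-\frac{\sigma_{bb'\mid O}\,\sigma_{b'v\mid O}}{\sigma_{b'b'\mid O}}\neq0 .$$
So $\mathcal F(\{b'\},b)$ occurs.

\item \textbf{Case 2:} $\sigma_{bb'\mid O}=0$. Let $Q$ and $t$ be as in (c), and let $\pi=Q\setminus\{t\}$. The inner vertices of $Q$ lie in $I$, so by (\ref{rows}) their covariances are unchanged by conditioning on $O$. Hence the covariance graph of $\bX_{Q\cup\{u,v\}}$ given $\bX_O$ is exactly the path $(u,b,\dots,t,\dots,b',v)$. Theorem \ref{tree}, applied to this conditional distribution, gives
$$\sigma_{uv\mid O\cup\pi}=0,\qquad\sigma_{ut\mid O\cup\pi}\neq0,\qquad\sigma_{tv\mid O\cup\pi}\neq0.$$
So $\mathcal F(\pi,t)$ occurs.
\end{itemize}
This proves (\ref{inclusion}).

\medskip\noindent\textbf{Step 5: conclusion.}
Given $O$, the set $C$ avoids $\Lambda_u$ with probability $q^{|\Lambda_u|}$. When it does, $D_u\cap B=\emptyset$ by Lemma \ref{support}(ii). Therefore
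$$q^\Delta\,\P(\mathcal A,\;|\Lambda_u|<\Delta)\leq\P(\mathcal A,\;D_u\cap B=\emptyset),$$
and the same holds for $v$. From (\ref{miss}), (\ref{flat}) and (\ref{inclusion}) we obtain
$$z\leq\eta+\P(\mathcal Z_\emptyset)\leq\eta+q^{-\Delta}\theta+3N^2(2\eta+1/m_h)\leq q^{-\Delta}\theta+3N^2/m_h+7N^2\eta .\qedhere$$
\end{proof}

We now remove $\Sigma$ from the hypotheses.

\begin{corollary}\label{graphonly}
Suppose that a graph $G$ on $n$ vertices has the following properties.
\begin{itemize}
\item[i.] Every ball of radius $R+2L$ has at most $n^{1/4}$ vertices.
\item[ii.] There is a family of at least $6n^{3/4}$ $(N,\Delta,h)$-probes of radius $L$, with distinct centres, such that every connected set of more than $\delta n$ vertices meets all but a fraction $\theta$ of them.
\item[iii.] The vertices $u$ and $v$ are $R$-acyclic, and $\tau(u;R,\delta),\tau(v;R,\delta)\leq\tau$.
\end{itemize}
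Then for every positive definite $\Sigma$ with covariance graph $G$,
\begin{equation}\label{bound}
\varphi_p(\Sigma;u,v)\leq4q^{-\Delta}\Big(\theta+\frac\tau q\Big)+\frac{3N^2}{m_h}+\frac{4N^2}{\rho^{N/2}\,n^{1/4}} .
\end{equation}
\end{corollary}

\begin{proof}
Let $\mathcal A$ be the event that $|\Gamma_u|>R$ and $|\Gamma_v|>R$. It is determined by $C\cap U$, where $U=B_R(u)\cup B_R(v)$. By Lemma \ref{support}, $\varphi_p(\Sigma;u,v)\leq\P(\mathcal A,\,\sigma_{uv\mid C}=0)$, and on $\mathcal A$ the set $D_u$ is a trap with more than $R$ vertices. The set $C$ is a $p$-random subset of $V\setminus\{u\}$ conditioned to omit $v$. So $\P(\mathcal A,\,|D_u|\leq\delta n)\leq\tau/q$, and the same holds for $v$.

By (ii), the left side of (\ref{miss}) therefore has average at most $2(\theta+\tau/q)$ over the family. It is at most $4(\theta+\tau/q)$ for at least $3n^{3/4}$ probes. By (i), at most $2n^{1/4}$ of these meet $U$, and each of them meets at most $n^{1/4}$ probes of the family, itself included. We can thus choose greedily $k\geq\sqrt n$ of them that are pairwise disjoint and avoid $U$. Proposition \ref{key} gives (\ref{bound}).
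\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{determ}]
We may assume that $n$ is large. If $p\leq p_c$, then $\Gamma_u$ is dominated by a branching process that is critical after its first generation. By Lemma \ref{support}(iii),
$$\varphi_p(\Sigma;u,v)\leq\P(|\Gamma_u|>R)\leq KR^{-1/2}\leq K(\log n)^{-1/4}.$$

Let $p>p_c$. We apply Corollary \ref{graphonly} with
$$L=\Big\lfloor\frac{\log\log n}{2\log d}\Big\rfloor,\qquad N=d^{L+1}\leq d\sqrt{\log n},\qquad\Delta=d,\qquad h=L-2 .$$
Balls of radius $R+2L$ have $n^{o(1)}$ vertices. Since $L\leq R$, at least $n/2$ vertices are centres of probes. Lemma \ref{cover}(i) gives $\theta\leq Ke^{-cL}$, and Lemma \ref{traps}(i) gives $\tau\leq Ke^{-cR}$. So the first term of (\ref{bound}) is at most $K(\log n)^{-c}$. By Lemma \ref{many}, $m_h\geq\exp((\log n)^{c})$, so the second term decays faster than any power of $\log n$. The third term is $n^{-1/4+o(1)}$.
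\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) A random $d$-regular graph satisfies (E1) w.h.p.\ for some $\alpha=\alpha(d)$ \citep{Bollobas1988}. Moreover, for each $\xi>0$ there is $\delta>0$ such that w.h.p.\ every set of $s\leq\delta n$ vertices has at least $(d-2-\xi)s$ outside neighbours \citep[Section 4.6]{Hoory2006}. At most $(d-2)s+2$ edges leave a connected set of size $s$, and each neighbour that is not unique receives at least two of them. So the number of unique neighbours is at least
$$2(d-2-\xi)s-(d-2)s-2=(d-2-2\xi)s-2.$$
This is (E2) with $\kappa$ as close to $d-2$ as we wish.

In the configuration model a given vertex fails to be $R$-acyclic with probability $O(d^{2R+4}/n)$, and the graph is simple with probability bounded away from $0$. For $R=\lceil\sqrt{\log n}\,\rceil$, the set $V_0$ of such vertices therefore has expected size $n^{o(1)}$. So $|V_0|\leq\sqrt n$ w.h.p., and Theorem \ref{determ} applies.

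\medskip
(ii) Fix $\xi>0$. It is enough to show that the conclusion fails with probability at most $\xi+o(1)$. For fixed $R$, w.h.p.\ all degrees are at most $\log n$ and fewer than $\varepsilon n/2$ vertices fail to be $R$-acyclic. We put these vertices in $V_0$.

Suppose first that $pd\leq1$. Let $f(u)$ be the probability, given $G$, that $|\Gamma_u|>R$ for a $p$-random $C\subseteq V\setminus\{u\}$. By Lemma \ref{support}(iii), $\varphi_p(\Sigma;u,v)\leq f(u)$ for $R$-acyclic $u$. As $n\to\infty$, $\E f(u)$ tends to the probability that a Poisson$(pd)$ branching tree has more than $R$ vertices. For large $R$ this is less than $\varepsilon^2\xi/2$. By Markov's inequality, with probability at least $1-\xi$ at most $\varepsilon n/2$ vertices have $f(u)>\varepsilon$. We add them to $V_0$.

Suppose now that $pd>1$. Take $\delta$ from Lemma \ref{traps}(ii), then $K$ and $c$ from Lemma \ref{cover}(ii), and $\theta_0$ and $a$ from Lemma \ref{probes}. Choose $\beta>0$ with $q^{-\beta}<e^{c/2}$. For large fixed $L$ and any fixed $R$, conditions (i) and (ii) of Corollary \ref{graphonly} hold w.h.p.\ with
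$$N=(2d)^L,\qquad\Delta=\beta L,\qquad h=\lfloor(L-2)/a\rfloor,\qquad\theta=Ke^{-cL}/\theta_0 .$$
By the choice of $\beta$ and Lemma \ref{many}, we can fix $L$ so large that $4q^{-\Delta}\theta+3N^2/m_h<\varepsilon/3$. Next fix $\tau>0$ with $4q^{-\Delta-1}\tau<\varepsilon/3$. By Lemma \ref{traps}(ii), we can then fix $R$ with $\E\,\tau(u;R,\delta)\leq\tau\varepsilon\xi/2$. With probability at least $1-\xi$, at most $\varepsilon n/2$ vertices have $\tau(u;R,\delta)>\tau$. We add them to $V_0$. The last term of (\ref{bound}) tends to $0$ as $n\to\infty$. Hence $\varphi_p(\Sigma;u,v)\leq\varepsilon$ for all $\Sigma$ and all distinct $u,v\notin V_0$.

Finally, in both parts at most a fraction $2|V_0|/n$ of all pairs meet $V_0$. So $\Phi_p(G)\to0$ in probability.
\end{proof}

We close this section with two consequences. In both, $G$ is either of the random graphs in Theorem \ref{main}.

\begin{corollary}
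Theorem \ref{main} remains true for the Gaussian distributions with concentration graph $G$, where a triplet is now unfaithful if $X_u\cind X_v\mid\bX_C$ although $C$ does not separate $u$ and $v$ in $G$.
\end{corollary}

\begin{proof}
Let $C'=V\setminus(C\cup\{u,v\})$, which is $q$-random. The set $C$ fails to separate $u$ and $v$ exactly when $C'$ joins them. By Jacobi's identity for complementary minors, $X_u\cind X_v\mid\bX_C$ holds under $\Sigma$ if and only if $X_u\cind X_v\mid\bX_{C'}$ holds under $\Sigma^{-1}$ \citep[Lemma 1]{Lnenicka2007}. Apply Theorem \ref{main} to $\Sigma^{-1}$ and $q$.
\end{proof}

Given an ordering of $V$, symbolic factorization predicts a nonzero entry of the Cholesky factor for each pair $u,v$ that is joined by the set of vertices preceding both \citep{Rose1976}. This prediction ignores numerical cancellation.

\begin{corollary}
Let $\varepsilon>0$. W.h.p.\ the following holds for every positive definite $\Sigma$ with covariance graph $G$. Under a uniformly random ordering, the expected number of predicted entries of the Cholesky factor of $\Sigma$ that vanish is at most $\varepsilon n^2$.
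\end{corollary}

\begin{proof}
The entry for the pair $u,v$ is a positive multiple of $\sigma_{uv\mid C}$, where $C$ is the set of vertices preceding both. Generate the ordering by independent uniform labels in $[0,1]$. Given that the smaller of the labels of $u$ and $v$ is $p$, the set $C$ is $p$-random. So the expected number in question is at most $\binom n2\int_0^12(1-p)\Phi_p(G)\,dp$. By Theorem \ref{main} and bounded convergence, the mean of this integral over $G$ tends to $0$.
\end{proof}

\section{Conclusion}

Forests are the only graphs on which every Gaussian distribution is faithful. We have shown that once a vanishing proportion of exceptions is allowed, the same guarantee holds on almost every graph of fixed average degree. The assumption that the parameters are generic can then be replaced by the assumption that the graph is typical, and in the regular case by explicit conditions on expansion and short cycles.

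The results concern exact independences under typical conditioning sets. They give no lower bound on the size of partial correlations, and they say nothing about a prescribed set such as $V\setminus\{u,v\}$. We do not know the true order of $\Phi_p(G)$, or whether (E2) can be dropped for regular expanders of large girth. It also remains open whether the theorem extends to dense random graphs and to sparse directed acyclic graphs.

\end{document}
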